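# Feasibility Rates for Dual Subgradient Methods without the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the dual subgradient method with a fixed stepsize and zero initial multipliers, applied to a feasible convex program over a compact set. Nedić and Ozdaglar showed that, under the Slater condition, the multipliers stay bounded and the primal average violates the constraints by $O(1/k)$ after $k$ iterations. We ask which property of the constraints is responsible for this rate.

We show that the violation is $o(k^{-1/2})$ with no constraint qualification. It is $O(k^{-1/(2-\theta)})$ if the time-shared systems $g(\xi_0)+\dots+g(\xi_{N-1})\le0$ have error bounds with exponent $\theta\in(0,1]$. We also prove a converse for every such constraint system. Append one variable and one strictly feasible linear constraint on it. If the averaged constraint values still obey this rate, uniformly over convex objectives with any given Lipschitz constant, then the error bounds hold. In this sense, the case $\theta=1$ is the exact constraint qualification for the rate $1/k$. For semidefinite constraints of singularity degree $d$, we obtain the rate $k^{-2^d/(2^{d+1}-1)}$ and show that it can be attained.

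**Keywords:** subgradient methods, primal averaging, constraint qualifications, error bounds, singularity degree.

## 1 Introduction

A dual subgradient method prices the constraints of a convex program, minimizes the Lagrangian, and adjusts the prices by the observed constraint values. Averages of the minimizers serve as approximate primal solutions (Shor [18]; Larsson, Patriksson and Strömberg [12]). In network applications the multipliers are scaled queue lengths, so their size is of interest in itself.

Nedić and Ozdaglar [14] gave a rate analysis for a constant stepsize $\alpha$. They proved that a Slater vector with margin $\gamma$ keeps the multipliers bounded, and deduced that the violation at the primal average is $O(1/k)$. Their bound contains the term $\alpha L^2/(2\gamma)$, where $L$ bounds the subgradients. It deteriorates as the margin shrinks, and it does not apply when some constraints can only hold with equality.

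Without a Slater vector, the best general estimate that we know is $O(k^{-1/2})$. This is so even when an optimal multiplier exists (Neely [15], [16]). Better estimates have used a strongly convex objective (Yu and Neely [21]), a unique multiplier with local growth of the dual function (Supittayapornpong, Huang and Neely [20]), or a different algorithm with a proximal term (Yu and Neely [22]).

There are related results for recursions without an objective. For a finite set of increments, boundedness follows from the perceptron cycling theorem of Block and Levin [3]; see Harks [9] for quantitative versions with inexact minimization. For herding, the classical rates are $1/k$ at interior points and $k^{-1/2}$ in general (see Bach, Lacoste-Julien and Obozinski [1]).

Our question is what the feasibility rate actually depends on. Error bounds govern many first-order methods (see Bolte et al. [5]), so an error bound for the constraints is a natural guess. That guess is wrong. We give a two-variable problem with a linear error bound and an optimal multiplier on which the multipliers diverge. The reason is that the method satisfies the constraints only on average. It may keep alternating among infeasible points, and the geometry near those points matters too. The right condition is an error bound for *time sharing* among several points.

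Our results concern feasible convex programs over compact sets, a fixed stepsize, and zero initial multipliers. They are as follows.

- The violation is always $o(k^{-1/2})$. Under a time-sharing error bound with exponent $\theta$, it is $O(k^{-1/(2-\theta)})$ (Proposition 1).
- Conversely, this rate forces the error bound (Proposition 3). The converse concerns the averaged constraint values in the worst case over Lipschitz convex objectives, after one independent, strictly feasible linear constraint is appended. An example shows that the appended constraint cannot be omitted.
- Semialgebraic constraints have a rate $O(k^{-\beta})$ with rational $\beta>1/2$. Semidefinite constraints of singularity degree $0,1,2,\dots$ have worst-case rates $k^{-1},k^{-2/3},k^{-4/7},\dots$ (Propositions 4 and 5).
- If the multipliers are confined to a ball of radius $r$, the limiting violation is $o(1/r)$. If a fixed feasible system is relaxed by $\gamma$, the multipliers are bounded by $o(1/\gamma)$. The corresponding estimates in [14] have orders $1/r$ and $1/\gamma$. Under the error bound, we find the sharp exponents (Propositions 6 and 7).

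Section 2 introduces time sharing, and Section 3 analyzes the iterates. Section 4 proves the rates and the converse. Section 5 treats truncation and small margins, and Section 6 concludes.

## 2 Primal Problem and Time Sharing

This section sets up the problem and collects the geometric facts that we need. None of them involves the algorithm.

### 2.1 Notation and Terminology

We write $x'y$ for the inner product, $\|\cdot\|$ for the Euclidean norm, and $u^+$ for the componentwise positive part of $u$. The unit coordinate vectors are $e_j$, and $\mathbf 1$ is their sum. The problem is

$$\text{minimize } f(x)\qquad\text{subject to } g(x)\le0,\quad x\in X, \tag{1}$$

where $g=(g_1,\dots,g_m)'$ and $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex. Its optimal value is $f^*$. The following assumption is in force throughout.

**Assumption 1** The set $X$ is compact and convex, and $S=\{x\in X\mid g(x)\le0\}$ is nonempty.

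Let $\Delta$ be the diameter of $X$. Let $L>0$ bound $\|g\|$ on $X$, and let $G$ be a Lipschitz constant of $g$ on $X$.

### 2.2 Time-Sharing Error Bounds

A *schedule* of length $N$ is a tuple $\xi=(\xi_0,\dots,\xi_{N-1})\in X^N$. Its *violation* is

$$v(\xi)=\Big\|\Big[\frac1N\sum_{p=0}^{N-1}g(\xi_p)\Big]^+\Big\|.$$

Define

$$S_N=\{\xi\in X^N\mid v(\xi)=0\},\qquad \omega_N(\delta)=\max\{\operatorname{dist}(\xi,S_N)\mid \xi\in X^N,\ v(\xi)\le\delta\}.$$

The function $\omega_N$ is bounded and nondecreasing. By compactness, $\omega_N(\delta)\to0$ as $\delta\to0$.

We say that the constraints have a *time-sharing error bound with exponent* $\theta\in(0,1]$ if, for every $N\ge2$, there is a $\kappa_N$ with $\omega_N(\delta)\le\kappa_N\delta^\theta$ for all $\delta\ge0$. The same inequality for $N=1$ would be the ordinary error bound.

To describe the points that feasible schedules can use, let

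$$U=g(X)+\mathbb R^m_+,\qquad K=\bigcup_{t>0}tU,\qquad V=K\cap(-K),\qquad F=\{x\in X\mid g(x)\in V\}.$$

The set $U$ is convex and contains $\mathbb R^m_+$. Hence $K$ is a convex cone with $K+\mathbb R^m_+=K$, the set $V$ is a subspace, and $F$ is compact. Let $P$ be the orthogonal projection on $V^\perp$, and put $\phi(x)=\operatorname{dist}(x,F)$. Under the Slater condition, $V=\mathbb R^m$ and $F=X$.

**Lemma 1** The following hold:

(a) There is a $\rho>0$ such that every $u\in V$ with $\|u\|\le\rho$ lies in $U$.

(b) We have $S_N\subset F^N$ for every $N\ge1$. In particular, $S\subset F$.

(c) There is an $\eta\in V^\perp$ with $\eta_j\ge1$ for every $j$ such that $e_j\notin V$.

**Proof.** (a) The convex set $U$ contains small positive and negative multiples of each vector in a basis of $V$.

(b) Let $\xi\in S_N$. Then $g(\xi_p)\in K$ and $-g(\xi_p)\ge\sum_{i\ne p}g(\xi_i)\in K$. Thus $g(\xi_p)\in V$.

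(c) Suppose $e_j\notin V$. No $u\in V$ satisfies $u\ge0$ and $u_j>0$, since $-u_je_j\ge-u$ would then give $-e_j\in K$. By Farkas' lemma, $V^\perp$ contains a nonnegative vector whose $j$-th entry is $1$. Add these vectors over all such $j$. ■

From now on, we set

$$N_0=2+\lceil L/\rho\rceil,\qquad \omega=\omega_{N_0}.$$

Schedules of this one length control schedules of all lengths, in the following sense.

**Lemma 2** For any $k\ge1$ and $x_0,\dots,x_{k-1}\in X$,

$$\frac1k\sum_{i=0}^{k-1}\phi(x_i)\le(m+2)\,\omega\big(v(x_0,\dots,x_{k-1})\big).$$

**Proof.** Let $(\bar g,\bar\phi)$ be the mean of the vectors $(g(x_i),\phi(x_i))\in\mathbb R^{m+1}$. By Carathéodory's theorem, it is a convex combination of at most $m+2$ of them. One of the corresponding points, say $a$ with weight $\tau$, satisfies $\tau\phi(a)\ge\bar\phi/(m+2)$. Let $b$ be the weighted mean of the others, or any point of $X$ if $\tau=1$. By convexity,

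$$\tau g(a)+(1-\tau)g(b)\le\bar g.$$

Let $\bar a$ be a point of $F$ nearest to $a$, and let $x^\circ\in S$. Since $g(\bar a)\in V$, Lemma 1(a) gives a $\zeta\in X$ with $(N_0-2)g(\zeta)\le-(1-\tau)g(\bar a)$. Form the schedule

$$\xi_0=\tau a+(1-\tau)\bar a,\qquad \xi_1=(1-\tau)b+\tau x^\circ,\qquad \xi_2=\dots=\xi_{N_0-1}=\zeta.$$

Convexity gives $\sum_pg(\xi_p)\le\bar g$, so $v(\xi)\le\|\bar g^+\|$. By Lemma 1(b),

$$\omega(\|\bar g^+\|)\ge\operatorname{dist}(\xi,S_{N_0})\ge\phi(\xi_0)\ge\phi(a)-\|a-\xi_0\|=\tau\phi(a).$$

The claim follows from the choice of $a$. ■

## 3 Subgradient Method

We fix $\alpha>0$ and $\mu_0=0$, and consider the iteration

$$x_k\in\operatorname*{argmin}_{x\in X}\{f_k(x)+\mu_k'g(x)\},\qquad g_k=g(x_k),\qquad \mu_{k+1}=[\mu_k+\alpha g_k]^+. \tag{2}$$

The method of [14] has $f_k=f$. We require only that every $f_k$ be $\ell$-Lipschitz on $X$, which will be useful in Section 4.2. Ties may be broken arbitrarily.

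We split the multiplier as

$$\mu_k=y_k+w_k,\qquad y_k\in V,\qquad w_k=P\mu_k.$$

The first part stays bounded, and we estimate the growth of the second. A similar splitting underlies state-space collapse in queueing theory (see Eryilmaz and Srikant [8]).

### 3.1 Bounded Part of the Multipliers

Let

$$\sigma(\mu)=\max_{x\in X}\{-\mu'g(x)\},\qquad H=2\ell\Delta+3\alpha L^2.$$

The bound on $\sigma$ below uses the last-iterate argument of Beretta, Cesari, Colomboni and Paudice [2]. We repeat that argument because $-g_k$ is only an approximate subgradient of $\sigma$.

**Lemma 3** For all $k$, we have $\sigma(\mu_k)\le(m+2)H$ and $\|y_k\|\le(m+2)H/\rho$. The same holds if $[\cdot]^+$ in (2) is replaced by the projection on a closed convex set $D\subset\mathbb R^m_+$ containing $0$.

**Proof.** We treat a general $D$. The function $\sigma$ is convex and $L$-Lipschitz, so it changes by at most $\alpha L^2$ in one iteration. The choice of $x_i$ gives $\mu_i'g_i\le-\sigma(\mu_i)+\ell\Delta$. Hence, for $\mu\in D$,

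$$\|\mu_{i+1}-\mu\|^2\le\|\mu_i-\mu\|^2+2\alpha\Big(\sigma(\mu)-\sigma(\mu_i)+\ell\Delta+\frac{\alpha L^2}2\Big). \tag{3}$$

Suppose $\sigma(\mu_k)>(m+2)H$. For $a=0,\dots,m+1$, let $t(a)$ be the smallest index such that $\sigma(\mu_i)>aH$ for all $i\in[t(a),k]$. Since $\sigma(\mu_0)=0$, we have $t(a)\ge1$ and

$$\sigma(\mu_{t(a)})\le aH+\alpha L^2.$$

In particular, $t(a)<k$.

For $a<b$, let $\bar\mu$ be the midpoint of $\mu_{t(a)}$ and $\mu_{t(b)}$. Then $\sigma(\bar\mu)\le(b-\frac12)H+\alpha L^2$. By (3) and the choice of $H$, the distance $\|\mu_i-\bar\mu\|$ decreases strictly from $i=t(b)$ to $i=k$. Therefore

$$(\mu_k-\mu_{t(a)})'(\mu_k-\mu_{t(b)})=\|\mu_k-\bar\mu\|^2-\|\mu_{t(b)}-\bar\mu\|^2<0.$$

This gives $m+2$ vectors in $\mathbb R^m$ with pairwise negative inner products, which is impossible. The first bound follows.

If $y_k\ne0$, Lemma 1(a) gives an $x\in X$ with $g(x)\le-\rho y_k/\|y_k\|$. Since $\mu_k\ge0$, we get $\sigma(\mu_k)\ge\rho\|y_k\|$. ■

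### 3.2 Basic Relations

Define

$$Y=\frac{(m+2)H}{\rho}+\alpha L,\qquad \lambda=Y\eta,\qquad A=\ell+G\Big(Y+\|\lambda\|+\frac{\alpha L}2\Big).$$

The usual iterate relation loses $\alpha^2L^2$ at every step, which leads to growth of order $\sqrt k$. For $w_k$, the loss is only proportional to the distance of $x_k$ from $F$.

**Lemma 4** *(Iterate Relation in $V^\perp$)* The following hold:

(a) If $u\in\mathbb R^m$ and $\|u^+-Pu^+\|\le Y$, then $\|Pu^+-\lambda\|\le\|Pu-\lambda\|$.

(b) If $x_k$ is a minimizer as in (2) and $\|y_k\|\le Y$, then

$$\|w_k+\alpha Pg_k-\lambda\|^2\le\|w_k-\lambda\|^2+2\alpha A\phi(x_k).$$

**Proof.** (a) Put $s=u^+-u\ge0$ and $h=Pu^+-\lambda\in V^\perp$. Consider an index $j$ with $s_j>0$, so that $u_j^+=0$. If $e_j\in V$, then $h_j=0$. Otherwise,

$$(Pu^+)_j=(Pu^+-u^+)_j\le Y\le\lambda_j.$$

Thus $h's\le0$. It follows that $\|Pu-\lambda\|^2=\|h-Ps\|^2\ge\|h\|^2$.

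(b) Let $\bar x$ be a point of $F$ nearest to $x_k$. Then $Pg(\bar x)=0$, so $\|Pg_k\|\le\min\{L,G\phi(x_k)\}$. Comparing the Lagrangian at $x_k$ and at $\bar x$ gives

$$w_k'g_k\le f_k(\bar x)-f_k(x_k)+y_k'(g(\bar x)-g_k)\le(\ell+YG)\phi(x_k).$$

Now expand the square and apply these two estimates. ■

## 4 Approximate Primal Solutions

We study

$$\hat x_k=\frac1k\sum_{i=0}^{k-1}x_i,\qquad v_k=v(x_0,\dots,x_{k-1}).$$

As in [14, Proposition 1(a)], summing the inequalities $\alpha g_i\le\mu_{i+1}-\mu_i$ gives

$$\|g(\hat x_k)^+\|\le v_k\le\frac{\|\mu_k\|}{k\alpha}. \tag{4}$$

The first inequality is an equality when $g$ is affine.

### 4.1 Bounds on the Constraint Violation

Put $B_0=Y+2\|\lambda\|$ and $B_1=2(m+2)A$. These constants depend on the objectives only through $\ell$.

**Proposition 1** Let Assumption 1 hold, and let the iterates be generated by (2) with $\ell$-Lipschitz objectives.

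(a) For all $k\ge1$, we have $\|\mu_k\|\le B_0+\sqrt{B_1k\alpha\,\omega(v_k)}$.

(b) We have $\|\mu_k\|=o(\sqrt k)$ and $\|g(\hat x_k)^+\|\le v_k=o(k^{-1/2})$.

(c) If $\omega(\delta)\le\kappa\delta^\theta$ for all $\delta\ge0$, with $\theta\in(0,1]$, then for all $k\ge1$,

$$\|\mu_k\|\le\max\Big\{2B_0,\ (4\kappa B_1)^{\frac1{2-\theta}}(k\alpha)^{\frac{1-\theta}{2-\theta}}\Big\}.$$

Consequently, $\|g(\hat x_k)^+\|\le v_k=O(k^{-1/(2-\theta)})$.

**Proof.** (a) Apply Lemmas 3 and 4 with $u=\mu_i+\alpha g_i$ to obtain

$$\|w_{i+1}-\lambda\|^2\le\|w_i-\lambda\|^2+2\alpha A\phi(x_i).$$

Summing and using Lemma 2, we get $\|w_k-\lambda\|^2\le\|\lambda\|^2+B_1k\alpha\,\omega(v_k)$. The claim follows since $\|\mu_k\|\le Y+\|\lambda\|+\|w_k-\lambda\|$.

(b) Since $\omega$ is bounded, part (a) and (4) give $v_k\to0$. Hence $\omega(v_k)\to0$, and we apply part (a) and (4) again.

(c) If $\|\mu_k\|>2B_0$, then part (a) and (4) give $\|\mu_k\|^2\le4\kappa B_1(k\alpha)^{1-\theta}\|\mu_k\|^\theta$. ■

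For a fixed objective, the cost satisfies

$$f^*-\ell\,\omega(v_k)\le f(\hat x_k)\le f^*+\frac{\alpha L^2}2.$$

The upper bound follows from [14, Proposition 1(b)] and weak duality. For the lower bound, note that the constant schedule $(\hat x_k,\dots,\hat x_k)$ lies within $\omega(v_k)$ of a schedule in $S_{N_0}$, whose mean belongs to $S$.

### 4.2 Necessity of the Error Bound

The standard constraint qualifications survive the addition of an unrelated, strictly feasible constraint. We ask the same of the rate. Consider the *extended problem*

$$\text{minimize } f(x,z)\qquad\text{subject to } g(x)\le0,\quad z\le0,\quad (x,z)\in X\times[-R,R], \tag{5}$$

where $f$ is convex and $\ell$-Lipschitz. Run the method on (5) from zero, and denote the multipliers by $(\mu_k,\nu_k)$.

The new multiplier never exceeds $\ell+\alpha R$, because $\nu_k>\ell$ forces $z_k=-R$. The pairs $(x_k,\mu_k)$ satisfy (2) with $f_k=f(\cdot,z_k)$, so Proposition 1 applies to them. Given $\alpha$, $R$ and $\ell$, let $\bar B_k$ and $\bar v_k$ be the suprema of $\|\mu_k\|$ and $v_k$ over all such objectives and all runs.

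We first show that the new variable can act as a clock. It makes a single convex objective behave like a periodic sequence of objectives. Schedules are extended periodically, so $\xi_k$ means $\xi_{k\bmod N}$.

**Lemma 5** *(Periodic Objectives)* Given $N\ge2$ and $\alpha,M>0$, there are $R,\ell>0$ with the following property. For each $\xi\in X^N$, there is a convex $\ell$-Lipschitz function $f$ such that every run on (5) satisfies

$$x_k\in\operatorname*{argmin}_{x\in X}\{M\|x-\xi_k\|+\mu_k'g(x)\}\qquad\text{for all }k. \tag{6}$$

**Proof.** Let $a_p=N-1-p$ for $0\le p\le N-2$, let $a_{N-1}=-N(N-1)/2$, and let $b_p=\alpha\sum_{i<p}a_i$. Then

$$a_0>\dots>a_{N-1},\qquad 0=b_0<\dots<b_{N-1},\qquad b_N=0.$$

Hence there is a differentiable, strictly convex function $\psi$ on $\mathbb R$ with slope $-b_p$ at $a_p$ for $0\le p<N$. Put $c_p=\psi(a_p)$. Strict convexity gives $c_p-c_i+b_i(a_p-a_i)>0$ for $i\ne p$. Choose $T>0$ so large that

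$$T^2\big(c_p-c_i+b_i(a_p-a_i)\big)\ge T|a_p-a_i|+M\Delta\qquad\text{for all }i\ne p. \tag{7}$$

Set $R=T\max_p|a_p|$ and $\ell=M+1+Tb_{N-1}$, and define

$$f(x,z)=\max_{0\le i<N}\Big\{M\|x-\xi_i\|+|z-Ta_i|-Tb_i(z-Ta_i)+T^2c_i\Big\}.$$

This function is convex and $\ell$-Lipschitz. Keeping only the term $i=p$ gives

$$f(x,z)+Tb_pz\ge M\|x-\xi_p\|+|z-Ta_p|+T^2(c_p+a_pb_p).$$

By (7), equality holds when $z=Ta_p$ and $x\in X$.

Suppose $\nu_k=Tb_p$. Then every minimizer of the Lagrangian has $z_k=Ta_p$, and $x_k$ minimizes $M\|x-\xi_p\|+\mu_k'g(x)$ over $X$. Moreover, $\nu_{k+1}=Tb_{p+1}$. Since $b_0=b_N=0$, induction proves (6). ■

We now use the method to repair a nearly feasible schedule. The resulting displacement is quadratic in the violation of that schedule.

**Proposition 2** Let Assumption 1 hold. For every $N\ge2$ and $\alpha>0$, there are $R,\ell>0$ such that

$$\omega_N(\delta)\le\omega_N(\bar v_k)+Nk\alpha\,\delta^2 \tag{8}$$

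for all $\delta\ge0$ and all positive multiples $k$ of $N$.

**Proof.** Take $R$ and $\ell$ from Lemma 5 with $M=\frac12+\alpha(N+1)LG$. Let $\xi\in X^N$ satisfy $v(\xi)\le\delta$, and consider a run obeying (6).

Put $u=[\frac1N\sum_pg(\xi_p)]^+$, so that $\|u\|\le\delta$. Define a comparison sequence by

$$\pi_0=0,\qquad \pi_{i+1}=[\pi_i+\alpha(g(\xi_i)-u)]^+.$$

The $j$-th entry of $\pi_i$ is the sum of the terms $\alpha(g_j(\xi_t)-u_j)$ since that entry was last zero. Each full period contributes a nonpositive amount. The entry is therefore at most $\alpha\sum_p|g_j(\xi_p)|$, and so $\|\pi_i\|\le\alpha NL$.

Let

$$E_i=\mu_i-\pi_i,\qquad \epsilon_i=\|x_i-\xi_i\|,\qquad h_i=g(x_i)-g(\xi_i).$$

We have $\|h_i\|\le\min\{2L,G\epsilon_i\}$, and (6) gives $\mu_i'h_i\le-M\epsilon_i$. Hence

$$\|E_i+\alpha h_i\|^2\le\|E_i\|^2-2\alpha\epsilon_i\big(M-\alpha NLG-\alpha LG\big)=\|E_i\|^2-\alpha\epsilon_i.$$

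The projection is nonexpansive, so $\|E_{i+1}\|\le\|E_i+\alpha h_i\|+\alpha\delta$. These two relations give first $\|E_i\|\le i\alpha\delta$, and then

$$\|E_{i+1}\|^2\le\|E_i\|^2-\alpha\epsilon_i+(2i+1)\alpha^2\delta^2.$$

Summing, we obtain $\sum_{i<k}\epsilon_i\le k^2\alpha\delta^2$.

Finally, let $\tilde\xi_p$ be the mean of the $k/N$ points $x_i$ with $i<k$ and $i\equiv p\pmod N$. By convexity,

$$v(\tilde\xi)\le v_k\le\bar v_k,\qquad \|\tilde\xi-\xi\|\le\frac Nk\sum_{i<k}\epsilon_i\le Nk\alpha\delta^2.$$

Thus $\operatorname{dist}(\xi,S_N)\le\omega_N(\bar v_k)+Nk\alpha\delta^2$. Maximizing over $\xi$ proves (8). ■

Our main result combines the two propositions.

**Proposition 3** Let Assumption 1 hold, and let $\theta\in(0,1]$. The following are equivalent:

(a) The constraints have a time-sharing error bound with exponent $\theta$.

(b) For the single length $N_0$, we have $\omega_{N_0}(\delta)=O(\delta^\theta)$ as $\delta\to0$.

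(c) For all $\alpha,R,\ell>0$, the extended problem has $\bar B_k=O\big(k^{(1-\theta)/(2-\theta)}\big)$.

(d) For some $\alpha>0$ and all $R,\ell>0$, the extended problem has $\bar v_k=O\big(k^{-1/(2-\theta)}\big)$.

**Proof.** Clearly (a) implies (b). Since $\omega$ is bounded, (b) implies (c) by Proposition 1(c). By (4), (c) implies (d).

Assume (d). We repair a schedule repeatedly, as in the proof of the Lyusternik–Graves theorem (see [7]). Fix $N\ge2$, take $R,\ell$ from Proposition 2, and let $C>0$ satisfy $\bar v_k\le Ck^{-1/(2-\theta)}$ for all $k\ge1$. Put

$$k_j=2^jN,\qquad \delta_j=Ck_j^{-1/(2-\theta)}.$$

Relation (8) with $\delta=\delta_j$ and $k=k_{j+1}$ gives

$$\omega_N(\delta_j)\le\omega_N(\delta_{j+1})+2N\alpha C^{2-\theta}\delta_j^\theta.$$

The sequence $\delta_j$ is geometric, and $\omega_N(\delta_j)\to0$. Summation therefore yields $\omega_N(\delta_j)=O(\delta_j^\theta)$. Since $\omega_N$ is monotone and bounded, the estimate extends to all $\delta$. ■

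For $\theta=1$, this identifies the weakest condition under which the bounded multipliers and the rate $1/k$ of [14] hold uniformly for the extended problems.

The extension cannot be omitted. Take $X=[-1,1]$ and $g(x)=(x^2+x,\ x^2-x)'$. Let $f$ be a fixed convex $\ell$-Lipschitz objective, and choose $c\in\partial f(0)$. Comparison with $x=0$ gives $\mu_k'g_k\le-cx_k$. For $\bar\mu=(\ell+\alpha-c/2,\ \ell+\alpha+c/2)'$, we then have

$$(\mu_k-\bar\mu)'g_k\le-2\alpha x_k^2,\qquad \|g_k\|^2\le4x_k^2.$$

So $\|\mu_k-\bar\mu\|$ is nonincreasing, and the multipliers are bounded uniformly in $f$. However, $S_2=\{0\}$, and the schedule $(t,-t)$ has violation $\sqrt2\,t^2$. No exponent above $1/2$ is possible. By Proposition 3, appending the constraint $z\le0$ destroys the uniform bound.

### 4.3 Rates for Classes of Problems

A time-shared system is itself a system of convex inequalities, usually of the same type as the original. Known error bounds therefore apply to it.

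For semidefinite constraints, we recall the following. Consider linear equations with a solution in a product $\mathcal F_0$ of positive semidefinite cones, where blocks of size one are allowed. A *facial reduction step* [6] replaces a face $\mathcal F_{i-1}$ by $\mathcal F_i=\mathcal F_{i-1}\cap\ker\Lambda_i$. Here $\Lambda_i$ is a linear functional that is nonnegative on $\mathcal F_{i-1}$ and vanishes on the affine set defined by the equations. The *singularity degree* is the least $d$ for which some such $\mathcal F_d$ has a solution in its relative interior. Sturm's theorem [19] (see also [13]) states that, on bounded subsets of $\mathcal F_0$, the distance to the solution set is $O(\epsilon^{2^{-d}})$, where $\epsilon$ is the residual of the equations.

**Proposition 4** Let Assumption 1 hold.

(a) Suppose some $\bar x\in S$ has $g_j(\bar x)<0$ for every nonpolyhedral $g_j$. Suppose also that $X$ is a polytope or that $\bar x\in\operatorname{ri}X$. Then the multipliers in (2) are bounded and $v_k=O(1/k)$.

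(b) Suppose $X$ and $g$ are semialgebraic and $S\ne X$. Then there is a rational $\theta\in(0,1]$ such that $v_k=O(k^{-1/(2-\theta)})$ in (2). This exponent is exact for the extended problem: for every $\alpha$, there are $R,\ell,c>0$ with $\bar v_k\ge ck^{-1/(2-\theta)}$ for all large multiples $k$ of $N_0$.

(c) Suppose $g$ is affine and $X=\{x\in\mathcal K\mid\mathcal Ax=b\}$, where $\mathcal K$ is a product of positive semidefinite cones. If the system

$$(x,s)\in\mathcal K\times\mathbb R^m_+,\qquad \mathcal Ax=b,\qquad g(x)+s=0$$

has singularity degree at most $d$, then $v_k=O\big(k^{-2^d/(2^{d+1}-1)}\big)$ in (2).

**Proof.** In each case, we estimate $\omega_N$ for $N=N_0$ and apply Proposition 1(c).

(a) Let $X_0=X$ if $X$ is a polytope, and $X_0=\operatorname{aff}X$ otherwise. Let $Q$ be the polyhedron of all $\xi\in X_0^N$ with $\sum_pg_j(\xi_p)\le0$ for every polyhedral $g_j$.

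Take $\xi\in X^N$ with small violation $\delta$. Hoffman's bound [10] gives a $\tilde\xi\in Q$ with $\|\tilde\xi-\xi\|=O(\delta)$. This tuple violates the remaining constraints by $O(\delta)$, and it lies within $O(\delta)$ of $X^N$. As in Robinson [17], moving it a fraction $O(\delta)$ of the way toward $(\bar x,\dots,\bar x)$ puts it in $S_N$. Hence $\omega(\delta)=O(\delta)$.

(b) Since $S\ne X$, some schedule lies outside $S_N$. Moving along the segment from this schedule to its projection on $S_N$ shows that $\omega(\delta)/\delta$ is bounded away from zero near $0$.

By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. Its Puiseux expansion [4] therefore gives a rational $\theta\in(0,1]$ and constants $c_1,c_2>0$ such that

$$c_1\delta^\theta\le\omega(\delta)\le c_2\delta^\theta\qquad\text{for small }\delta.$$

This proves the upper bound. For the lower bound, use (8) with $\delta=(c_1/(2Nk\alpha))^{1/(2-\theta)}$. For large $k$, it gives $c_2\bar v_k^{\,\theta}\ge c_1\delta^\theta/2$.

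(c) The time-shared system is

$$(\xi,s)\in\mathcal K^N\times\mathbb R^m_+,\qquad \mathcal A\xi_p=b\ \text{ for all }p,\qquad g\Big(\frac1N\sum_p\xi_p\Big)+s=0.$$

Compose each $\Lambda_i$ with the map $(\xi,s)\mapsto(\frac1N\sum_p\xi_p,s)$. If $\mathcal F_i=\mathcal K_i\times\mathcal O_i$, these functionals give facial reduction steps with faces $\mathcal K_i^N\times\mathcal O_i$. A relative interior solution $(x,s)$ yields the relative interior solution $(x,\dots,x,s)$. So the time-shared system also has singularity degree at most $d$.

For $\xi\in X^N$, the slack $s=[-g(\frac1N\sum_p\xi_p)]^+$ leaves the residual $v(\xi)$. Sturm's theorem now gives $\theta=2^{-d}$. ■

The objectives in Proposition 2 depend on the schedule, so the worst objective may change with $k$. Each rate is also attained on one fixed problem. For $\theta\in(0,1)$, consider

$$\text{minimize } -u\quad\text{subject to } u\le0,\ \ t\le0,\ \ (u,t)\in X,\qquad X=\{0\le t\le1,\ -3\le u\le1+t^\theta\}. \tag{9}$$

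Here $(1,0)'$ is an optimal multiplier. The ordinary error bound is linear, since $\operatorname{dist}(x,S)=\|g(x)^+\|$ on $X$.

**Proposition 5** Apply the method to (9) with any $\alpha>0$, choosing $u_k=-3$ whenever a minimizer allows it. Then

$$\|\mu_k\|=\Theta\big(k^{(1-\theta)/(2-\theta)}\big),\qquad \|g(\hat x_k)^+\|=\Theta\big(k^{-1/(2-\theta)}\big).$$

**Proof.** In a schedule with violation $\delta\le1$, every $t_p$ is at most $N\delta$. Replace each point by $(\min\{u_p,1\},0)$, and then move it a fraction $\delta$ toward $(-3,0)$. The result lies in $S_N$, at distance $O(\delta^\theta)$ from the original schedule. Proposition 1(c) gives the upper bounds.

For the lower bounds, write $\mu_k=(1-b_k,\beta_k)'$. Then $b_0=1$ and $b_{k+1}=\min\{1,b_k-\alpha u_k\}$. If $b_k\le0$, then $u_k=-3$. If $b_k>0$, then

$$u_k\in[1,2],\qquad t_k=\min\big\{1,(\theta b_k/\beta_k)^{1/(1-\theta)}\big\},$$

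with $t_k=1$ when $\beta_k=0$. Setting $c=\frac12\min\{1,\alpha\}$, we have for all $k$

$$b_k\ge-2\alpha,\qquad b_k\le0\ \Rightarrow\ b_{k+1}\ge c,\qquad 0<b_k<c\ \Rightarrow\ b_{k+1}\le0. \tag{10}$$

Thus $b_i\ge c$ for at least one of any three consecutive indices. If $\beta_i\le B$ for all $i<k$, it follows that

$$\sum_{i<k}t_i\ge\lfloor k/3\rfloor\min\big\{1,(\theta c/B)^{1/(1-\theta)}\big\}. \tag{11}$$

The sequence $\beta_k=\alpha\sum_{i<k}t_i$ is nondecreasing, so we may take $B=\beta_k$. This gives $\beta_k=\Omega(k^{(1-\theta)/(2-\theta)})$. Finally, the second entry of $g(\hat x_k)$ equals $\beta_k/(k\alpha)$. ■

Letting $\theta$ approach $0$ shows that the exponent $1/2$ in Proposition 1(b) cannot be raised.

Proposition 4(c) is also sharp for every $d\ge1$. For $\theta=2^{-d}$, the set $X$ in (9) is the projection of the compact set defined by

$$\begin{pmatrix}1&a_{i-1}\\a_{i-1}&a_i\end{pmatrix}\succeq0\quad(i=1,\dots,d),\qquad a_d=t\le1,\qquad -3\le u\le1+a_0.$$

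This lifting does not change the iterates $(u_k,t_k)$. A first facial reduction step forces $a_d$ and the slack of $t\le0$ to vanish. The next $d-1$ steps do the same for the diagonal entries $a_{d-1},\dots,a_1$. The point $u=-1$, $a=0$ is then a relative interior solution, so the singularity degree is at most $d$.

## 5 Truncated Multipliers and Small Slater Margins

We now apply Lemma 4 to two further estimates of [14].

The modified method of [14] projects the multipliers on a ball intersected with the orthant. Its violation bound has a term that does not decay with $k$ and is of the order of the inverse radius [14, Proposition 3(a)]. Let $D=\{\mu\ge0\mid\|\mu\|\le r\}$.

**Proposition 6** Let Assumption 1 hold, and replace $[\cdot]^+$ in (2) by the projection on $D$, with $r\ge2B_0$. Then, for all $k\ge1$,

$$v_k\le\frac{2r}{k\alpha}+\frac{B_1\,\omega(v_k)}r.$$

In particular, $\limsup_kv_k=o(1/r)$ as $r\to\infty$. If $\omega(\delta)\le\kappa\delta^\theta$ with $\theta\in(0,1)$, then $\limsup_kv_k\le(\kappa B_1/r)^{1/(1-\theta)}$.

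**Proof.** The projection on $D$ takes the positive part and then scales it radially. Thus

$$\tilde\mu_i:=[\mu_i+\alpha g_i]^+=(1+\alpha\tau_i/r)\,\mu_{i+1},$$

where $\tau_i\ge0$, and $\|\mu_{i+1}\|=r$ whenever $\tau_i>0$. Summing $\alpha g_i\le\tilde\mu_i-\mu_i$ gives

$$v_k\le\frac r{k\alpha}+\frac1k\sum_{i<k}\tau_i.$$

If $\tau_i>0$, then

$$(w_{i+1}-\lambda)'w_{i+1}\ge r^2-Y^2-r\|\lambda\|\ge r^2/2.$$

By Lemma 3 and $\|\tilde\mu_i-\mu_i\|\le\alpha L$, the component of $\tilde\mu_i$ in $V$ has norm at most $Y$. Lemma 4 therefore gives

$$\|w_{i+1}-\lambda\|^2+\alpha r\tau_i\le\|P\tilde\mu_i-\lambda\|^2\le\|w_i-\lambda\|^2+2\alpha A\phi(x_i).$$

By Lemma 2, $\alpha r\sum_{i<k}\tau_i\le\|\lambda\|^2+B_1k\alpha\,\omega(v_k)$. Since $\|\lambda\|\le r$, the first claim follows.

Boundedness of $\omega$ gives $\limsup_kv_k=O(1/r)$, and substituting this back gives $o(1/r)$. For the last claim, note that $v=\limsup_kv_k$ satisfies $v\le\kappa B_1v^\theta/r$. ■

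Next, relax the constraints to $g(x)\le\gamma\mathbf 1$. If the original system has no Slater vector, the relaxed one has margin exactly $\gamma$. The multiplier bound of [14, Lemma 3] then has order $1/\gamma$. For a fixed underlying system, this order is never attained.

**Proposition 7** Let Assumption 1 hold, and run (2) with $g-\gamma\mathbf 1$ in place of $g$, where $0<\gamma\le1$. For fixed $\alpha$ and $\ell$, we have $\sup_k\|\mu_k\|=o(1/\gamma)$ as $\gamma\to0$. If the original system has $\omega(\delta)\le\kappa\delta^\theta$ with $\theta\in(0,1]$, then $\sup_k\|\mu_k\|=O(\gamma^{\theta-1})$.

**Proof.** We keep $V$, $F$, $\rho$, $\omega$ and $g_i=g(x_i)$ as defined for the original system. We increase $L$ by $\sqrt m$ in the other constants.

Relaxation only increases $\sigma$ on $\mathbb R^m_+$. The bound on $\sigma$ in Lemma 3, applied to the relaxed system, therefore still gives $\|y_i\|\le Y$. Also, $\mathbf 1'w_i\ge\|\mu_i\|-\sqrt m\,Y$. By Lemma 4,

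$$\begin{aligned}\|w_{i+1}-\lambda\|^2&\le\|w_i+\alpha Pg_i-\lambda-\alpha\gamma P\mathbf 1\|^2\\&\le\|w_i-\lambda\|^2+2\alpha A\phi(x_i)-2\alpha\gamma(\|\mu_i\|-C_1),\end{aligned} \tag{12}$$

where $C_1=\sqrt m\,(Y+\|\lambda\|+\alpha L)+\alpha m/2$.

Fix $k$, and suppose that $B=\|\mu_k\|$ exceeds a sufficiently large constant independent of $\gamma$. Let $j$ be the smallest index such that $\|\mu_i\|\ge B/2$ for all $i\in[j,k]$. Then $\|\mu_j\|\le B/2+\alpha L$, and so

$$j<k,\qquad B/2-C_1\ge B/4,\qquad \|w_k-\lambda\|^2-\|w_j-\lambda\|^2\ge B^2/2.$$

Put $T=(k-j)\alpha$ and $\delta=B/T+\gamma$. Since $\alpha\sum_{i=j}^{k-1}(g_i-\gamma\mathbf 1)\le\mu_k$, we have $v(x_j,\dots,x_{k-1})\le\sqrt m\,\delta$. Summing (12) from $j$ to $k-1$ and using Lemma 2 gives

$$\frac{B^2}2+\frac{T\gamma B}2\le B_1T\,\omega(\sqrt m\,\delta).$$

Hence

$$B\le2B_1\sup_{\delta\ge\gamma}\frac{\omega(\sqrt m\,\delta)}\delta.$$

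Splitting the supremum at $\delta=\sqrt\gamma$ shows that it is $o(1/\gamma)$. Under the error bound, it is $O(\gamma^{\theta-1})$. ■

Problem (9), with the tie rule of Proposition 5, attains both exponents. Truncation and relaxation can only increase $b_{k+1}$, so the first two statements in (10) persist. The third persists when $r\ge2L$, because the scaling factor is then at least $1/(1+\alpha/2)$. It also persists when $\gamma\le1/2$. Thus (11) remains valid in both cases.

For the truncated method, (11) with $B=r$ gives

$$\liminf_k\|g(\hat x_k)^+\|\ge\tfrac13(\theta c/r)^{1/(1-\theta)}.$$

For the relaxed problem, boundedness of the multipliers gives $\limsup_k\frac1k\sum_{i<k}t_i\le\gamma$. So, for $\gamma<1/3$, relation (11) yields $\sup_k\|\mu_k\|\ge\theta c\,(3\gamma)^{\theta-1}$.

## 6 Conclusions

For feasible convex programs over compact sets, the constant-stepsize dual subgradient method always approaches feasibility faster than $k^{-1/2}$. A time-sharing error bound with exponent $\theta$ gives the rate $k^{-1/(2-\theta)}$. It is also necessary for that rate in the worst case over the extended problems (5). The Slater condition is one of several ways to obtain $\theta=1$.

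Our estimates concern feasibility and multiplier growth at a fixed stepsize. They leave the cost error level $\alpha L^2/2$ unchanged, and their constants depend on the geometry of the constraints. Without the appended variable, the time-sharing error bound is sufficient but not necessary, and we do not have an exact condition for that case.
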